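# A Short Convergence Proof of Inexact Alternating Direction Methods for a Class of Nonlinear Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Three inexact alternating direction methods of He, Zheng and Vong for the complementarity problem with the function $Au+\phi(u)$ are considered. It is assumed that $A$ is symmetric, that $\phi$ has a Lipschitz constant below the smallest eigenvalue of $A$, and that the relaxation parameter lies in $(0,2)$. One step of each method is shown to be a nonexpansive map followed by a linear map of norm less than one. The three known convergence theorems, together with a linear rate, then follow from Banach's fixed point theorem.

**AMS subject classifications:** 90C33, 65F10, 65K15

**Key words:** Inexact alternating direction method, nonlinear complementarity problem, symmetric successive overrelaxation, contraction mapping.

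## 1. Introduction

Complementarity problems describe contact, free boundary and equilibrium phenomena [6]. Their discretisation often produces a large symmetric positive definite matrix $A$ and a weak nonlinearity $\phi$. Modulus-based splitting methods [1, 11] and alternating direction methods (ADMs) [7] are two common ways of solving the resulting problems.

Inexact ADMs were developed for linear complementarity problems by Zhang [15] and Zhang *et al.* [16], and for weakly nonlinear ones by He *et al.* [9]. He, Zheng and Vong [10] then introduced a direct method and two methods based on symmetric successive overrelaxation (SSOR). Their Theorems 3.1–3.3 give convergence when $\phi$ acts componentwise, $0\le\phi_i'\le d$, the matrix $A-dI$ is positive definite, and the relaxation parameter lies in $(0,2)$. We know of no other proof written for these methods. It starts from the optimality conditions of a solution known to exist, imports a projection inequality from [16], derives an energy estimate for each method, and sums the estimates.

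Several general theories are related to this result. An SSOR step is known to be an exact step with an added semidefinite proximal term, cf. Bredies and Sun [2] and X. Li *et al.* [13]. Proximal ADMs with linearised terms are analysed through energy estimates by M. Li *et al.* [12] and by Deng and Yin [4], who obtain linear rates under strong convexity, smoothness and rank conditions. Contraction arguments are available for exact Douglas–Rachford splitting [8, 14] and for primal-dual methods [5]. The classical modulus method also rests on a contraction, obtained by encoding two complementary vectors in a single one, cf. [1].

We borrow the SSOR identity, the modulus encoding and the weight matrix in the energy of [10], and we prove what is needed about each of them. Our contribution is a factorisation of the inexact iteration which separates the nonlinear terms from the linear algebra. It has the following consequences.

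- One short argument proves all three theorems of [10]. It needs no variational inequality, prior existence theorem, summation or general convergence theorem for ADMs. Its main computation is one identity for a linear map.
- The same argument gives existence and uniqueness of the solution and linear convergence of all iterates, including the multipliers. In place of the conditions on $\phi_i'$, it only needs $\phi$ to be Lipschitz continuous with constant $d$.

Section 2 recalls the methods and Section 3 contains the complete proof. Section 4, which the proof does not use, treats an example outside the hypotheses of [10]. Conclusions are drawn in Section 5.

## 2. Inexact ADMs

Let $A\in\mathbb R^{n\times n}$ be symmetric positive definite and $\phi:\mathbb R^n\to\mathbb R^n$. We seek $u\in\mathbb R^n$ such that

$$u\ge0,\qquad F(u):=Au+\phi(u)\ge0,\qquad u^TF(u)=0. \tag{2.1}$$

In [10], $\phi(u)=(\phi_1(u_1),\dots,\phi_n(u_n))^T$ with $\phi_i'\ge0$. In that case $F$ is the gradient of the convex function $f(u)=\frac12u^TAu+\sum_i\int_0^{u_i}\phi_i(t)\,dt$, and (2.1) characterises the minimisers of $f$ on $\mathbb R^n_+$. Hence the solutions of the split problem

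$$\min f(u)\quad\text{subject to}\quad w=u,\quad w\ge0 \tag{2.2}$$

are the pairs $(u^*,u^*)$ with $u^*$ solving (2.1).

Write $x_+=\max(x,0)$ and $x_-=\max(-x,0)$ componentwise, so that $x=x_+-x_-$. The methods have parameters $\beta,\mu>0$ and start from arbitrary $u^{(0)},w^{(0)},\lambda^{(0)}$. Each step first computes $u^{(k+1)}$ and then sets

$$w^{(k+1)}=\Big(u^{(k+1)}-\frac{\lambda^{(k)}}{\beta\mu}\Big)_+,\qquad \lambda^{(k+1)}=\lambda^{(k)}+\beta\mu\big(w^{(k+1)}-u^{(k+1)}\big).$$

With $\rho=\beta\mu^2$ and $y^{(k)}=\lambda^{(k)}/(\beta\mu)$, these updates read

$$w^{(k+1)}=\big(u^{(k+1)}-y^{(k)}\big)_+,\qquad y^{(k+1)}=\big(u^{(k+1)}-y^{(k)}\big)_-. \tag{2.3}$$

The methods differ only in the computation of $u^{(k+1)}$. Put

$$r^{(k)}=\rho\big(w^{(k)}+y^{(k)}\big)-\phi\big(u^{(k)}\big).$$

Let $A=D-L-L^T$, where $D$ is diagonal and $L$ is strictly lower triangular, and let $\alpha>0$ be the relaxation parameter.

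**Algorithm 2.1** (DADM). Solve $(A+\rho I)u^{(k+1)}=r^{(k)}$ and apply (2.3).

**Algorithm 2.2** (SADM). With $M=D/\alpha+\rho I-L$ and $N=M-(A+\rho I)$, solve

$$Mu^{(k+1/2)}=Nu^{(k)}+r^{(k)},\qquad M^Tu^{(k+1)}=N^Tu^{(k+1/2)}+r^{(k)} \tag{2.4}$$

and apply (2.3).

**Algorithm 2.3** (MSADM). Proceed as in Algorithm 2.2, but with $M=(D+\rho I)/\alpha-L$.

For these two choices of $M$, the equations (2.4) are [10, (2.9)] and [10, (2.10)] divided by $\alpha$.

## 3. Convergence

Let $\|\cdot\|$ be the Euclidean norm, and let $\|x\|_Q^2=x^TQx$ for symmetric positive semidefinite $Q$. We assume that, for some $d>0$,

$$\|\phi(u)-\phi(u')\|\le d\|u-u'\|\ \ \text{for all } u,u',\qquad S:=A-dI\ \text{ is positive definite}. \tag{3.1}$$

Linear convergence means that the error is $O(\theta^k)$ for some $\theta<1$.

**Theorem 3.1.** *Assume (3.1), and let $P$ be symmetric positive semidefinite. Then (2.1) has a unique solution $u^*$, and every sequence $(u^{(k)},w^{(k)},y^{(k)})$ satisfying (2.3) and*

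$$(A+\rho I)u^{(k+1)}+P\big(u^{(k+1)}-u^{(k)}\big)=r^{(k)} \tag{3.2}$$

*converges linearly to $(u^*,u^*,F(u^*)/\rho)$. In particular, this holds for Algorithm 2.1, where $P=0$.*

*Proof.* After dividing $A$, $P$, $\phi$ and $d$ by $\rho$, we may assume that $\rho=1$. Put $Q=P+dI$, so that $A+P=Q+S$. Give $\mathbb R^{2n}$ and $\mathbb R^{3n}$ the norms

$$\|(u,x)\|_*^2=\|u\|_Q^2+\|x\|^2,\qquad \|(g,p,m)\|_*^2=\|g\|_Q^2+\|p\|^2+\|m\|^2.$$

Define a map $J:\mathbb R^{2n}\to\mathbb R^{3n}$ and a linear map $R:\mathbb R^{3n}\to\mathbb R^{2n}$ by

$$
\begin{aligned}
J(u,x)&=\big(Q^{-1}(Pu-\phi(u)),\ x_+,\ x_-\big),\\
R(g,p,m)&=(z,\ z-m),\quad\text{where}\quad (Q+S+I)z=Qg+p+m.
\end{aligned}
$$

For $k\ge1$ let $x^{(k)}=u^{(k)}-y^{(k-1)}$. By (2.3), $w^{(k)}=x^{(k)}_+$ and $y^{(k)}=x^{(k)}_-$, so (3.2) gives

$$\big(u^{(k+1)},x^{(k+1)}\big)=RJ\big(u^{(k)},x^{(k)}\big).$$

*The map $J$ is nonexpansive.* For the last two components, this follows from $|s_+-t_+|+|s_--t_-|=|s-t|$ for real $s,t$. For the first, let $e=u-u'$ and $Qv=Pe-(\phi(u)-\phi(u'))$. The Cauchy–Schwarz inequality gives

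$$2\|v\|_Q^2\le2\|v\|_P\|e\|_P+2d\|v\|\|e\|\le\|v\|_Q^2+\|e\|_Q^2,$$

that is, $\|v\|_Q\le\|e\|_Q$.

*The map $R$ has norm less than one.* We have

$$\|(g,p,m)\|_*^2-\|R(g,p,m)\|_*^2=\|z-g\|_Q^2+\|z-p\|^2+2\|z\|_S^2, \tag{3.3}$$

because the right side minus the left side expands to $2z^T[(Q+S+I)z-Qg-p-m]=0$. The right side of (3.3) vanishes only if $z=g=p=0$, and then the equation for $z$ gives $m=0$. Thus $R$ shortens every nonzero vector. Since the unit sphere is compact, its norm is less than one.

Hence $RJ$ is a contraction. By Banach's theorem it has exactly one fixed point, to which $(u^{(k)},x^{(k)})$ converges linearly. The fixed point equations are

$$x=u-x_-,\qquad F(u)+u=x_++x_-,$$

or equivalently $u=x_+$ and $F(u)=x_-$. Two vectors are the positive and negative parts of one vector exactly when they are nonnegative and orthogonal. So the fixed points are the pairs $(u,u-F(u))$ with $u$ solving (2.1). Therefore (2.1) has a unique solution $u^*$, and $(u^{(k)},x^{(k)}_+,x^{(k)}_-)$ converges linearly to $(u^*,u^*,F(u^*))$. □

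**Theorem 3.2.** *If (3.1) holds and $0<\alpha<2$, then the conclusion of Theorem 3.1 holds for Algorithms 2.2 and 2.3.*

*Proof.* The matrix $C:=M+N^T$ equals $(2/\alpha-1)D+\rho I$ in Algorithm 2.2 and $(2/\alpha-1)(D+\rho I)$ in Algorithm 2.3. In both cases it is diagonal and positive definite. The difference of the two equations in (2.4) is

$$C\big(u^{(k+1)}-u^{(k+1/2)}\big)=N\big(u^{(k+1)}-u^{(k)}\big),$$

and the second equation can be written as

$$(A+\rho I)u^{(k+1)}+N^T\big(u^{(k+1)}-u^{(k+1/2)}\big)=r^{(k)}.$$

Together they give (3.2) with the positive semidefinite matrix $P=N^TC^{-1}N$. □

We now recover Theorems 3.1–3.3 of [10].

**Corollary 3.1.** *Let $\phi$ act componentwise with $0\le\phi_i'\le d_{\dot\phi}$ on $\mathbb R$, and let $A-d_{\dot\phi}I$ be symmetric positive definite. For all $\beta,\mu>0$ and all initial vectors, the sequence $(u^{(k)},w^{(k)})$ of Algorithm 2.1 converges to the solution of (2.2). The same is true of Algorithms 2.2 and 2.3 if $0<\alpha<2$.*

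*Proof.* By the mean value theorem, (3.1) holds for any $d$ slightly larger than $d_{\dot\phi}$. Apply Theorems 3.1 and 3.2. □

**Remark 3.1.** Up to scaling, $P$ is the matrix $W$ of [10], and the norm on $\mathbb R^{3n}$ is the one underlying the energy used there. The identity (3.3) is a form of the completion of squares familiar from ADM analysis. The simplification comes from applying it to the linear map $R$ alone, which involves neither $\phi$, the constraint nor the solution.

## 4. An Example

The first experiment in [10, Example 4.1] uses the five-point matrix $A$ with $D=4I$, and $\phi_i(t)=\arctan t+b_i$. The authors observe convergence although $A-I$ is not positive definite. A different choice of $Q$ and $S$ covers this problem for suitable parameters. The condition $A+2P-dI>0$ which appears in the proof is of the same type as the step-size condition in Condat's primal-dual method [3].

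**Proposition 4.1.** *Let $A$ be symmetric positive definite, let $\phi$ act componentwise with $0\le\phi_i'\le d$, and let $0<\alpha<2$. If the diagonal entries of $C=M+N^T$ exceed $2(d+\rho)$, then the conclusion of Theorem 3.1 holds for the corresponding Algorithm 2.2 or 2.3.*

*Proof.* As before, (3.2) holds with $P=N^TC^{-1}N$. Since $A+\rho I=C-N-N^T$, we have

$$A+2P+\rho I=\tfrac12C+2\big(N-\tfrac12C\big)^TC^{-1}\big(N-\tfrac12C\big),$$

so $A+2P-dI$ is positive definite. Choose $\varepsilon>0$ below the smallest eigenvalues of this matrix and of $A$. Repeat the proof of Theorem 3.1 with $S=\varepsilon I$ and $Q=A+P-\varepsilon I$.

Only the bound $\|v\|_Q\le\|e\|_Q$ needs a new argument. By the mean value theorem, $Qv=Ke$ with $K=P-\Delta$, where $\Delta$ is diagonal with entries in $[0,d]$. Both $Q-K$ and $Q+K$ are positive definite. Hence $Q^{-1}K$, which is self-adjoint in the $Q$-inner product, has its spectrum in $(-1,1)$, and the bound follows. □

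In the example $d=1$. For every grid size, SADM therefore converges linearly if $0<\alpha<8/(6+\rho)$, and MSADM does so if $0<\alpha<(8+2\rho)/(6+3\rho)$. The values of $\alpha$ and $\beta$ used in [10] are not reported, so we cannot say whether those runs lie in these ranges. The proposition does not apply to DADM.

## 5. Conclusions

Under (3.1), and with $0<\alpha<2$ for the SSOR variants, each of the three inexact ADMs is the iteration of a contraction $RJ$. The nonlinearity and the constraint enter only through the nonexpansive map $J$, while the strict decrease comes from the linear map $R$. This proves the convergence theorems of [10] in one argument and adds a linear rate.
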